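# Near-Tight Communication Bounds for Finding Any Eigenvector of an Odd-Order Symmetric Tensor to Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tensor eigensolvers repeat the symmetric tensor times same vector (STTSV) kernel. This article determines the worst-case communication cost of the eigenproblem itself, up to polylogarithmic factors, for every fixed odd order $d\ge3$. Distribute one copy of the entries of a symmetric tensor of dimension $n$ and norm at most $1$, so that no processor owns more than two thirds of them. We prove that every randomized algorithm that finds some Z-eigenvector with residual $n^{-C}$ must communicate $n^d/\log^C n$ bits in total, where $C$ depends only on $d$. Gathering the whole tensor on one processor is therefore nearly optimal in total volume. At the same accuracy, an algorithm that accesses the tensor through exact STTSV calls needs $n^{d-1}/\log^C n$ of them. By comparison, $O(n^{d-1})$ calls recover the tensor, and one call verifies an eigenvector.

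## 1 Introduction

A symmetric tensor $\mathcal A$ of order $d$ and dimension $n$ has about $n^d/d!$ distinct entries, while an eigenvector has only $n$. It is natural for a parallel eigensolver to leave the tensor in place and move vectors. Write $\mathcal Av^{d-1}$ for the STTSV product, which multiplies $\mathcal A$ by $v$ in all modes but one. A unit vector $v$ is a Z-eigenvector if $\mathcal Av^{d-1}=\lambda v$ for some $\lambda$ [19, 21]. The higher-order power method and its shifted variant [17] perform one such product per iteration.

Al Daas, Ballard, Grigori, Kumar, Rouse and Vérité [1] determined the cost of this product for $d=3$. On $P$ processors, a load-balanced atomic algorithm moves at least about $2n/P^{1/3}$ words per processor, and their tetrahedral partition attains this bound for suitable $P$. Their result does not determine the cost of finding an eigenvector. A different method might use few products, compress its messages, or avoid STTSV altogether. It could also choose the easiest of the many eigenvectors that a tensor may have.

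We show that, in the worst case, these freedoms save at most polylogarithmic factors over moving the entire tensor. For each fixed odd $d\ge3$ and residual $n^{-C}$, with $C$ a sufficiently large constant, our contributions are to

1. prove that finding any eigenvector requires $n^d/\log^Cn$ bits of communication, for every one-copy distribution in which no processor owns more than two thirds of the entries (Theorem 3);
2. prove that it requires $n^{d-1}/\log^Cn$ adaptive STTSV calls in exact real arithmetic, if these calls are the only access to the tensor (Theorem 4);
3. show that both bounds are tight up to polylogarithmic factors (Section 7).

We assume neither atomicity nor any limit on local computation or memory. For $d=3$, some processor must send $n^3/(P\log^Cn)$ bits, although the product that verifies the answer costs only $O(n/P^{1/3})$ words per processor.

The proof has two main requirements. Every approximate eigenvector, including those at saddle points, must reveal the answer to a hard problem. That problem must also be nearly as large as the tensor. For the first requirement, we construct forms whose only critical points on the sphere are two degenerate poles, and we encode a polynomial optimization problem in small perturbations of them. For the second, we hide a path of length $M$ in a table of $M\log^{O(1)}M$ bits and store the table in polynomial coefficients with polylogarithmic overhead.

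Section 2 discusses earlier work, and Section 3 gives the notation and model. Section 4 proves the geometric results. Section 5 constructs the hard polynomials, from which Section 6 derives the lower bounds. Section 7 gives matching algorithms, and Section 8 concludes.

## 2 Related Work

Hong and Kung [15] initiated communication lower bounds for a fixed computation graph. Ballard et al. [4] treated a broad class of linear algebra algorithms, and Solomonik et al. [22] treated bilinear algorithms for symmetric tensor contractions. Like [1], these works constrain the arithmetic being performed.

Hillar and Lim [14] proved that several tensor eigenvalue problems are NP-hard. Those results do not address finding an arbitrary eigenvector of a symmetric tensor, which always exists. Dudeja and Hsu [11] used communication complexity to study recovery of a planted signal in tensor PCA. Braverman et al. [6] and Dereziński et al. [10] proved matrix-vector query lower bounds for extreme eigenvalues and linear systems. We know of no published nontrivial communication or STTSV query lower bound for finding an arbitrary tensor eigenvector.

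The closest methods concern search problems with easily verified solutions. Babichenko et al. [2] proved communication bounds for local search, and Göös and Rubinstein [13] proved near-optimal bounds for approximate Nash equilibria. Babichenko and Rubinstein [3] treated potential games by embedding a hidden path in a potential function. We follow this general plan, which builds on the embeddings of Vavasis [23] and Hubáček and Yogev [16]. In our setting the potential must be a form of fixed degree on the whole sphere.

We also use several established tools. Our path problem is a version of sink-of-verifiable-line [5], stored by exclusive-or as in a Bloomier filter [8]. We transfer its query complexity to communication with the lifting theorem of Chattopadhyay et al. [7]. Simulating gates by penalties of decreasing weight comes from Krentel [18] and Fearnley et al. [12]. Our degree reduction uses the baby-step giant-step idea of Paterson and Stockmeyer [20].

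## 3 Notations and Preliminaries

Fix an odd integer $d\ge3$. Implied constants depend only on $d$, and logarithms are binary. We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm. A *form* is a homogeneous polynomial. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. We use two degree parameters:
$$(\nu,\kappa)=(3,6)\ \text{ if } d=3,\qquad (\nu,\kappa)=\big((d+1)/2,\ d\big)\ \text{ if } d\ge5 .$$
In both cases $\max(4,\nu)<\kappa\le2\nu$.

We identify $\mathcal A$ with the form $f$ of degree $d$ that satisfies $\nabla f(v)=\mathcal Av^{d-1}$. Each distinct entry is a fixed multiple of one coefficient of $f$. Let $\|\mathcal A\|=\max_{|v|=1}|\mathcal Av^{d-1}|$. By polarization, all entries are $O(\|\mathcal A\|)$.

**Definition 1.** A vector $v$ with $1/2\le|v|\le2$ is an *$\varepsilon$-eigenvector* if $u=v/|v|$ satisfies $|\mathcal Au^{d-1}-\lambda u|\le\varepsilon$ for some real $\lambda$.

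**Definition 2.** A point $y$ in a box $\prod_i[a_i,b_i]$ is *$\gamma$-stationary* for $\Phi$ if $\partial_i\Phi(y)\le\gamma$ whenever $y_i>a_i$, and $\partial_i\Phi(y)\ge-\gamma$ whenever $y_i<b_i$.

### 3.1 Parallel Computation Model

There are $P$ processors, with $2\le P\le n^d$. Each distinct tensor entry is initially owned by exactly one processor. The distribution is fixed independently of the values of the entries. We call it *balanced* if no processor owns more than two thirds of them.

Processors have unlimited memory and computing power, and they share random bits. They exchange nonempty bit strings over an asynchronous, fully connected network, so timing conveys no information. Each output coordinate must be produced by some processor. The cost is the worst-case total number of bits sent.

## 4 Geometric Results

Our first lemma turns eigenvectors into critical points of a polynomial in unconstrained variables. It is a quantitative Lyapunov–Schmidt reduction that holds on the entire sphere.

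**Lemma 1.** *There is a constant $c_0>0$ with the following property. Let $n=1+k+l$. Define $Q:\mathbb R^k\to\mathbb R^l$ by $Q(\xi)=J(\xi\otimes\xi)$ if $d=3$ and $Q(\xi)=J\xi$ if $d\ge5$, where $J$ is a linear isometric embedding. Let $g$ be a polynomial on $\mathbb R^k$ of degree less than $\kappa$, with $\|g\|_1\le B$ and $B\ge2$.*

*Then there are a form $f_0$ of degree $d$ on $\mathbb R^n$, a scalar $\beta$, a map $v\mapsto\xi(v)$, and $\varepsilon\ge B^{-O(1)}$ such that the following holds. For every form $h$ of degree $d$ in the last $l$ coordinates with $\|h\|_1\le c_0$, the tensor of $f=f_0+\beta h$ has norm $O(1)$, and each of its $\varepsilon$-eigenvectors $v$ satisfies*
$$|\nabla G(\xi(v))|\le1/B,\qquad\text{where }G(\xi)=|\xi|^{2\nu}+g(\xi)+h(Q(\xi)).$$

*Proof.* Implied constants in the estimates below do not depend on $c_0$. Take $\delta>0$ small enough that $\rho=B\delta/c_0\le c_0$, and set $\varepsilon=\delta^{2\nu+1}\le c_0\rho^{2\nu+1}$. The homogeneous parts $g_j$ of $g$ satisfy
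$$\delta^{2\nu-j}\|g_j\|_1\le c_0\rho^{2\nu-j}.\tag{1}$$

Let $G_\delta(x)=\delta^{2\nu}G(x/\delta)$. We will define linear coordinates $t\in\mathbb R$ and $x\in\mathbb R^k$ and show that a nonzero multiple of $v$ satisfies
$$|x|\le\rho,\qquad t=1+O(\rho^2),\qquad\nabla G_\delta(x)=O(\rho^{2\nu+1}).\tag{2}$$
By (1), the Hessian of $G_\delta$ is $O(\rho^{2\nu-2})$ on the ball of radius $2\rho$. The last estimate in (2) therefore also holds at $x/t$. The scale-invariant map $\xi(v)=x/(t\delta)$ then gives $|\nabla G(\xi(v))|=O((B/c_0)^{2\nu+1}\delta^2)$. This is at most $1/B$ for a suitable $\delta\ge B^{-O(1)}$. It remains to construct $f$ and prove (2).

*Case $d=3$.* Use coordinates $(t,x,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^l$. When $z=Q(x)$, the product $x_ix_{i'}$ equals $\langle z,J(e_i\otimes e_{i'})\rangle$, a linear form of norm one. In each monomial of $g_j$, replace pairs of variables in this way until at most three factors remain, and pad with factors $t$. This gives a cubic form $\hat g_j$ with $\hat g_j(1,x,Q(x))=g_j(x)$. Define
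$$H=\tfrac{11}{48}\Big(h(z)+\sum_j\delta^{6-j}\hat g_j\Big),\qquad
f=\tfrac13t^3+\tfrac12t|x|^2+\tfrac38t|z|^2+\tfrac14\langle z,Q(x)\rangle-H .$$

On the unit sphere, $|\nabla f|=O(1)$ and $\partial_tf\ge3/8-O(c_0)$. Thus the approximate eigenvalue satisfies $|\lambda|=\Theta(1)$. Dividing the unit approximate eigenvector by $\lambda$ gives a vector $v=(t,x,z)$ with $|v|=\Theta(1)$ and $\nabla f(v)=v+O(\varepsilon)$. The first component of this equation shows that $t$ is at least a positive constant.

Put $a=1-t$, $s=|x|^2$ and $r=\max(|x|,|z|^{1/2},\rho)=O(1)$. By (1),
$$\partial_tH=O(c_0r^6),\qquad\nabla_xH=O(c_0r^5),\qquad\nabla_zH=O(c_0r^4).$$
The three components of $\nabla f(v)=v+O(\varepsilon)$ are
$$ta=\tfrac12s+\tfrac38|z|^2+O(c_0r^6),\tag{3}$$
$$ax=\tfrac14DQ(x)^Tz-\nabla_xH+O(\varepsilon),\tag{4}$$
$$(1+3a)z=Q(x)-4\nabla_zH+O(\varepsilon).\tag{5}$$
Here $|Q(x)|=s$, $DQ(x)^TQ(x)=2sx$ and $\|DQ(x)\|\le2|x|$.

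Equation (3) gives $-O(c_0r^6)\le a\le O(r^2)$. Since also $a<1$, we have $1/2\le1+3a\le4$. Put $b=s/(1+3a)$. By (5), $|z|=b+O(c_0r^4)$, so (3) becomes
$$a-\tfrac12b=a^2+\tfrac32ab+\tfrac38b^2+O(c_0r^6).$$
Substituting (5) and this identity into (4) yields
$$\big(a^2+\tfrac32ab+\tfrac38b^2\big)x+\nabla_xH+\frac{DQ(x)^T\nabla_zH}{1+3a}=O(c_0r^7).\tag{6}$$
The coefficient of $x$ is at least $\frac3{128}s^2-O(c_0r^8)$. Hence $|x|^5=O(c_0r^5)$, and then $|z|=O(c_0^{2/5}r^2)$. For small $c_0$, both $|x|$ and $|z|^{1/2}$ are less than $r$, so $r=\rho$.

Now (3) and (5) give $a=s/2+O(\rho^4)$, $b=s+O(\rho^4)$ and $z=Q(x)+O(\rho^4)$. The coefficient of $x$ in (6) is therefore $\frac{11}8s^2+O(\rho^6)$. The other two terms sum to the gradient of $x\mapsto H(1,x,Q(x))$, up to $O(\rho^7)$. Since $\frac{11}{48}|x|^6+H(1,x,Q(x))=\frac{11}{48}G_\delta(x)$, we obtain (2).

*Case $d\ge5$.* Use coordinates $(t,w)\in\mathbb R\times\mathbb R^{n-1}$, and regard $J$ as mapping into the last $l$ coordinates of $w$. Put $x=J^Tw$, $z=w-Jx$ and $c=3^{-\nu}$. Define
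$$H=\frac1{2\nu}\Big(\delta h(w)+\sum_j\delta^{2\nu-j}t^{d-j}g_j(x)\Big),\qquad
F=-\int_0^t(1-s^2)^{\nu-1}\,ds+ct|z|^2+H .$$
Every homogeneous part of $F$ has odd degree at most $d$. Multiplying these parts by powers of $t^2+|w|^2$ gives a form $f$ of degree $d$ that equals $F$ on the unit sphere. Its tensor has norm $O(1)$.

Let $(t,w)$ be a unit $\varepsilon$-eigenvector, with its sign chosen so that $t\ge0$. For every unit vector $p\in\mathbb R^{n-1}$, the vector $(-\langle p,w\rangle,tp)$ is tangent to the sphere and has length at most one. Hence $|t\nabla_wF-w\,\partial_tF|\le\varepsilon$. With $a=|w|^{d-1}-c|z|^2$, this reads
$$2ct^2z+aw+t\nabla_wH-w\,\partial_tH=O(\varepsilon).\tag{7}$$

Put $r=\max(|w|,\rho)$. By (1), $\nabla_wH=O(c_0r^d)$ and $\partial_tH=O(c_0r^{d+1})$. Moreover,
$$2ct^2+a\ge2c-3c|w|^2+|w|^{d-1}\ge c,$$
as one checks separately for $|w|^2\le1/3$ and $|w|^2>1/3$. The component of (7) orthogonal to the range of $J$ thus gives $z=O(c_0r^d)$. Applying $J^T$ to (7) then gives $|x|^d=O(c_0r^d)$. For small $c_0$ we get $|w|<r$, so $r=\rho$ and $t=1+O(\rho^2)$.

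Applying $J^T$ to (7) once more, with $z=O(\rho^d)$, shows that the gradient of
$$\frac{|x|^{2\nu}}{2\nu}+H(1,Jx)=\frac{G_\delta(x)}{2\nu}$$
is $O(\rho^{d+2})$. This proves (2). ∎

The leading term $|\xi|^{2\nu}$ is imposed by Lemma 1. We next convert it into a box constraint.

**Lemma 2.** *Let $m\ge2$ and $0<\gamma<1$. There are $k=O(m\log(m/\gamma))$, a number $K\le(m/\gamma)^{O(1)}$, and a polynomial $g$ on $\mathbb R^k$ of degree at most $\max(4,\nu)$ with $\|g\|_1\le(m/\gamma)^{O(1)}$, such that the following holds. Let $\Phi$ be any polynomial of degree at most $2\nu$ in the first $m$ coordinates $y$ of $\xi$, with $\|\Phi\|_1\le1/2$. Put $G=|\xi|^{2\nu}+g+\Phi$. If $|\nabla G(\xi)|\le1/K$, then a rounding of $y$ that does not depend on $\Phi$ is $\gamma$-stationary for $\Phi$ on $[-1,1]^m$.*

*Proof.* Let $D=2^L\ge m$. Introduce variables $w_{ij}$ for $i\in[m]$ and $j\in[L]$, and write $w_{i0}=y_i$. Define
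$$\xi=(y,w/\sqrt D),\qquad e_{ij}=w_{ij}-w_{i,j-1}^2,\qquad g=K|e|^2-\Big(\sum_iw_{i1}\Big)^\nu .$$
We will take $K$ to be a large fixed power of $D$. The exponents in the bounds $D^{O(1)}$ below do not depend on that choice.

We first bound $\xi$ and $e$. The vector field $X=\sum_i\sum_{j=0}^L2^jw_{ij}\,\partial/\partial w_{ij}$ has length at most $D|\xi|$ in the coordinates $\xi$. It satisfies
$$Xe_{ij}=2^je_{ij},\qquad X|\xi|^{2\nu}\ge2\nu|\xi|^{2\nu},\qquad|X\Phi|\le\nu(1+|\xi|^{2\nu}).$$
Since $|\sum_iw_{i1}|\le D|\xi|$ and $XG\le D|\xi|$, we obtain
$$\nu|\xi|^{2\nu}+K|e|^2\le\nu+2\nu(D|\xi|)^\nu+D|\xi| .$$
Thus $|\xi|=O(D)$ and $|e|\le D^{O(1)}K^{-1/2}\le1/D$.

We next compare $w_{ij}$ with $y_i^{2^j}$. Let $\Gamma=D^{O(1)}$ bound every $\max(1,|w_{iL}|)$, and put $\Gamma_j=(3\Gamma)^{2^{j-L}}$. The inequality $\max(1,|w_{i,j-1}|)^2\le(1+|e|)\max(1,|w_{ij}|)$ implies that $|w_{ij}|$ and $|y_i|^{2^j}$ are at most $\Gamma_j$. Also $\prod_{j<L}\Gamma_j\le3\Gamma$. The errors $\Delta_{ij}=|w_{ij}-y_i^{2^j}|$ satisfy $\Delta_{ij}\le|e|+2\Gamma_{j-1}\Delta_{i,j-1}$, so $\Delta_{ij}\le3\Gamma D|e|$.

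The vector field
$$Y_i=\sum_{j=0}^L2^j\Big(\prod_{j'<j}w_{ij'}\Big)\frac{\partial}{\partial w_{ij}}$$
annihilates every component of $e$. By the product bound, its coefficients are at most $D^{O(1)}$. They change by at most $D^{O(1)}|e|$ when each $w_{ij}$ is replaced by $y_i^{2^j}$. Consequently $Y_iG=Y_i(G-K|e|^2)$ is within $D^{O(1)}|e|$ of $\partial_i\bar G(y)$, where
$$\bar G(y)=(s+\sigma/D)^\nu-s^\nu+\Phi(y),\qquad s=|y|^2,\qquad\sigma=\sum_i\sum_{j=1}^Ly_i^{2^{j+1}}.$$
As $|Y_iG|\le D^{O(1)}/K$, we can choose $K$ so that $|\partial_i\bar G(y)|\le1/D$ for every $i$.

Differentiation gives $\partial_i\bar G=\partial_i\Phi+2\nu y_i(a+b_i)$, with the nonnegative quantities
$$a=(s+\sigma/D)^{\nu-1}-s^{\nu-1},\qquad b_i=\frac{(s+\sigma/D)^{\nu-1}}D\sum_{j=1}^L2^jy_i^{2^{j+1}-2}.$$
Suppose a coordinate of largest magnitude has $|y_i|\ge1$. Then $b_i\ge|y_i|^{2\nu-2}$ and $|\partial_i\Phi|\le\nu|y_i|^{2\nu-1}$, which contradicts $|\partial_i\bar G|\le1/D$. Hence $y\in(-1,1)^m$ and $a=O(m^{\nu-1}L/D)$.

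If $|y_i|\le1-D^{-1/2}$, the sum in $b_i$ is at most $2\sum_{p\ge0}|y_i|^p\le2\sqrt D$. In this case $|\partial_i\Phi|=O(m^{\nu-1}/\sqrt D)$. Otherwise $\operatorname{sign}(y_i)\,\partial_i\Phi\le1/D$, and we round $y_i$ to its sign. These roundings change each partial derivative by $O(D^{-1/2})$. A suitable $D=O((m^{\nu-1}/\gamma)^2)$ proves the lemma. ∎

The last lemma of this section lets us introduce a variable for each intermediate result of a computation.

**Lemma 3.** *Let $\mathcal Y$ and $\mathcal Z$ be boxes. Let the function $R(y,z)$ and the map $q(y,z)$ be $C^2$ on $\mathcal Y\times\mathcal Z$. Suppose that*

- *for every $y$, the equation $z=q(y,z)$ has a solution $z^*(y)\in\mathcal Z$ at distance at least $1$ from the boundary;*
- *the dimensions and all first and second partial derivatives of $R$ and $q$ are bounded by $B\ge2$;*
- *a diagonal matrix $W$ with diagonal entries in $[1,B]$ satisfies $\|W(D_zq)W^{-1}\|\le1/4$ everywhere.*

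*There is an absolute constant $c$ such that, if $K\ge B^c$, $\gamma\le1$, and $(y,z)$ is $\gamma$-stationary for*
$$\Psi=R+\tfrac K2|W(z-q)|^2,$$
*then $y$ is $B^c(\gamma+1/K)$-stationary for $\bar R(y)=R(y,z^*(y))$.*

*Proof.* Put $\Delta=z-z^*(y)$. Stationarity gives $\langle\nabla_z\Psi,\Delta\rangle\le\gamma\sum_j|\Delta_j|$. Integrating along the segment from $z^*$ to $z$ gives $W(z-q)=(I-N')W\Delta$ with $\|N'\|\le1/4$. With $N=W(D_zq)W^{-1}$, the derivative of the penalty in direction $\Delta$ is
$$K\big\langle(I-N')W\Delta,\ (I-N)W\Delta\big\rangle\ge\tfrac7{16}K|\Delta|^2 .$$
Therefore $|\Delta|\le B^{O(1)}/K<1$. So $z$ is interior, and every component of $\nabla_z\Psi$ has magnitude at most $\gamma$.

Let $p_i=(I-D_zq)^{-1}\partial_{y_i}q$, which has length at most $B^{O(1)}$. The derivative of $z-q$ in direction $(e_i,p_i)$ vanishes, so
$$\partial_{y_i}\Psi+\langle\nabla_z\Psi,p_i\rangle=\partial_{y_i}R+\langle\nabla_zR,p_i\rangle .$$
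The right side is $B^{O(1)}$-Lipschitz in $z$ and equals $\partial_i\bar R$ at $z^*$. Thus $|\partial_{y_i}\Psi-\partial_i\bar R|\le B^{O(1)}(\gamma+1/K)$. ∎

## 5 Polynomials with Hard Stationary Points

Throughout this section, $M$ is a sufficiently large power of two and $\ell=\log M+6$.

### 5.1 A Hidden Path

Consider a table with $\ell$ columns of $2M$ cells, each cell holding $O(\log^2M)$ bits. An *address* $a\in[2M]^\ell$ selects one cell in each column. Its *record* is the bitwise exclusive-or of those cells. A record has four fields: a check string $\mathrm{chk}(a)$ of $\ell\log(2M)+5$ bits, a number $\mathrm{time}(a)\in[2M]$, and two addresses $\mathrm{pre}(a)$ and $\mathrm{suc}(a)$.

The table is *valid* if the addresses with zero check string form a sequence $v_1=(1,\dots,1),v_2,\dots,v_M$ with
$$\mathrm{time}(v_j)=j,\qquad\mathrm{pre}(v_j)=v_{j-1},\qquad\mathrm{suc}(v_j)=v_{j+1}.$$
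Here $v_0=v_1$ and $v_{M+1}=v_M$. The *path problem* asks for $v_M$. Every answer is accepted on an invalid table.

**Lemma 4.** *A randomized decision tree that solves the path problem with error at most $1/2$ makes $\Omega(M)$ queries.*

*Proof.* Independently in each column, choose the positions of $v_2,\dots,v_M$ uniformly without replacement from $\{2,\dots,2M\}$. Fill the table uniformly, subject to the $M$ prescribed records. These constraints involve disjoint groups of cells. Any other address contains no complete group, so its record is uniform. By a union bound, the table is invalid with probability at most $2^{-5}$.

Fix a deterministic tree that reads at most $M/2$ whole cells, including the cells of its answer. Say that it *jumps at $j$* if it finishes reading $v_j$ while some cell of $v_{j-1}$ is unread. It cannot read all of $v_M$ without a jump.

Fix $j\ge2$. Form a second table that keeps the cells of $v_1,\dots,v_{j-2}$ and has independent uniform contents in all other cells. Before a first jump at $j$, none of $v_{j-1},\dots,v_M$ has been read completely. Given the path, every sequence of answers leading to that event therefore has the same probability in both tables.

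Given $v_1,\dots,v_{j-1}$, the second table is independent of $v_j$. The coordinates of $v_j$ are then independent, and each is uniform on more than $M$ positions. On the second table, the tree thus reads all of $v_j$ with probability at most $2^{-\ell}$. This bounds the probability of a first jump at $j$.

The tree succeeds with probability at most $2^{-5}+M2^{-\ell}<1/2$. Averaging extends the bound to randomized trees with at most $M/2-\ell$ queries. ∎

We use the following case of the lifting theorem. It applies because the inner product modulo two on $b$ bits has discrepancy at most $2^{-b/2}$.

**Theorem 1** ([7, Theorem 1.2]). *There is a constant $c$ with the following property. Let $S$ be a search problem on $N$ bits, and let $b\ge c\log N$. Replace each input bit by the inner product modulo two of a $b$-bit string held by Alice and a $b$-bit string held by Bob. The resulting problem has public-coin communication complexity $\Omega((R-O(1))b)$ at error $\eta>0$, where $R$ is the randomized query complexity of $S$ at error $\eta+2^{-b/16}$.*

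Apply this theorem to the path problem with $b=\Theta(\log M)$. The resulting *two-party path problem* requires $\Omega(M)$ bits at error $2/5$. We call an object *public* if it depends on neither party's input.

### 5.2 A Smooth Potential

Let $\theta$ be the normalized integral of the bump function that equals $\exp\big(-\frac1{1/4+u}-\frac1{1/4-u}\big)$ on $(-1/4,1/4)$ and zero elsewhere. Thus $\theta=0$ below $-1/4$, $\theta=1$ above $1/4$, and $\theta'>0$ in between. The standard Cauchy estimate for $e^{-1/u}$ gives $|\theta^{(r)}|\le(O(r^2))^r$ for all $r\ge1$.

For a valid table, we define a curve $\pi(\tau)\in\mathbb R^\ell\times\mathbb R^\ell$ for $\tau\in[1/2,M]$. Call the two factors registers $0$ and $1$. If $j\in[M]$ and $|\tau-j|\le3/4$, register $j\bmod2$ holds $v_j$, and the other register holds
$$v_{j-1}+\theta(\tau-j)(v_{j+1}-v_{j-1}).$$
These definitions agree on overlaps, and $\pi(\tau)$ is the all-ones vector $\mathbf 1$ for $\tau\le3/4$.

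Put $\chi(s)=1-\theta(8s-1/4)$ and $\omega(\tau)=1-\theta(2\tau-5/4)$. Then $\chi(0)=\omega(1/2)=1$, while $\chi(s)=0$ for $s\ge1/16$ and $\omega(\tau)=0$ for $\tau\ge3/4$. On the box $[1/2,M]\times[0,2M+1]^{2\ell}$, define
$$F(\tau,x)=\tau\Big(1-2\chi\big(|x-\pi(\tau)|^2\big)\Big)+\omega(\tau)|x-\mathbf 1|^2 .$$

**Lemma 5.** *Every $M^{-4}$-stationary point of $F$ has $\tau=M$ and $|x-\pi(M)|<1/4$. Rounding its register $0$ therefore gives $v_M$.*

*Proof.* Put $u=x-\pi(\tau)$, and evaluate $\chi$ and $\chi'$ at $|u|^2$. The last term of $F$ equals $\omega|u|^2$. Hence $\nabla_xF=2\psi u$, where $\psi=\omega-2\tau\chi'\ge0$. Moving any coordinate toward $\pi(\tau)$ is feasible, so stationarity gives $2\psi|u_i|\le M^{-4}$ for every $i$.

We have
$$\partial_\tau F=1-2\chi+\omega'|u|^2-\langle\nabla_xF,\pi'\rangle .$$
The last term is $O(\ell M^{-3})$. Since $\omega$ is nonnegative on $\mathbb R$ with bounded second derivative, $|\omega'|=O(\sqrt\omega)$. Together with $\omega\le\psi$ and $|u|=O(M\sqrt\ell)$, this gives
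$$|\omega'||u|^2=O\big(\sqrt{\psi|u|}\,|u|^{3/2}\big)=o(1).$$
Thus $\partial_\tau F=1-2\chi+o(1)$.

Suppose $\chi\le3/4$. Then $|u|=\Omega(1)$, so $\psi=o(1)$. This excludes $\tau=1/2$, where $\omega=1$. It also excludes $\chi\in[1/4,3/4]$, where $-\chi'=\Omega(1)$. So $\tau>1/2$ and $\partial_\tau F>1/3$, contradicting stationarity.

Therefore $\chi>3/4$. It follows that $|u|<1/4$ and $\partial_\tau F<-1/3$, which forces $\tau=M$. ∎

### 5.3 Reduction to Fixed Degree

**Theorem 2** (Jackson; see [9, Chapter 4]). *If $\phi\in C^r[-1,1]$ and $N\ge2r$, then some polynomial of degree at most $N$ approximates $\phi$ uniformly within $(\pi/N)^r\max|\phi^{(r)}|$.*

**Lemma 6.** *There are $m\le M^{1/\kappa}\log^{O(1)}M$, $\gamma\ge M^{-O(1)}$, and three polynomials on $\mathbb R^m$, each with $\|\cdot\|_1\le1$:*

- *a public polynomial $\Phi_0$ of degree at most $4$;*
- *forms $\Phi_A$ and $\Phi_B$ of degree $\kappa$, determined by Alice's and Bob's inputs respectively.*

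*A public rule converts every $\gamma$-stationary point of $\Phi_0+\Phi_A+\Phi_B$ on $[-1,1]^m$ into a solution of the two-party path problem.*

*Proof.* We express $F$ as a small circuit, replace its gates by penalties, and then reduce the degree.

*The circuit.* Call $\phi:\mathbb R\to\mathbb R$ *tame* if $|\phi|=O(M)$ and $|\phi^{(r)}|\le M(O(r^2))^r$ for all $r\ge1$. The functions $\theta$, $\chi$, $\omega$ and $\sin^2(\pi u/2)$ are tame, as are
$$\zeta(u)=\theta(\tfrac34+2u)\,\theta(\tfrac34-2u),\qquad\sigma(u)=1+\zeta(u)(u^2-1),\qquad\mu(u)=1+\sum_{j=1}^{2M}\big(\sigma(u-j)-1\big).$$
The cutoff $\zeta$ equals $1$ for $|u|\le1/4$ and vanishes for $|u|\ge1/2$. Thus $\sigma(u)=u^2$ for $|u|\le1/4$, and $\sigma(u)\in[1/16,1]$ otherwise. Also $\mu(u)=\sigma(\operatorname{dist}(u,[2M]))$.

A party holding bits $c_1,\dots,c_{2M}$ knows the tame lookup function $\sum_jc_j\zeta(u-j)$. Use one such function for each party, column, bit position within a cell, and position within a $b$-bit string. For $a\in\mathbb R^\ell$, evaluate the lookups of column $i$ at $a_i$. To compute a record bit, add the $\ell b$ corresponding products of Alice's and Bob's lookups and apply $\sin^2(\pi u/2)$.

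The result always lies in $[0,1]$. It is the correct bit whenever each coordinate of $a$ is within $1/4$ of an element of $[2M]$. The numerical fields are affine functions of these bits, so all record fields are now defined for real $a$.

For $\alpha\in\{0,1\}$, define the public tame functions
$$e_1(\tau)=1+\sum_{j=1}^{M-1}(-1)^j\theta(\tau-j-\tfrac12),\qquad e_0=1-e_1,\qquad j_\alpha(\tau)=\alpha+2\sum_{i=0}^M\theta(\tau-\alpha-2i-1).$$
If $\tau\in[1/2,M]$ and $e_\alpha(\tau)\ne0$, then $j_\alpha(\tau)$ is an element of $[M]$ of parity $\alpha$ within $3/4$ of $\tau$. Let $a$ be register $\alpha$ of $x$, and let $a'$ be the other register. Set
$$\begin{aligned}\rho_\alpha={}&\sum_i\mu(a_i)+\sum_i\mathrm{chk}_i(a)+\sigma\big(\mathrm{time}(a)-j_\alpha\big)\\&+\sum_i\sigma\Big(a_i'-\mathrm{pre}_i(a)-\theta(\tau-j_\alpha)\big(\mathrm{suc}_i(a)-\mathrm{pre}_i(a)\big)\Big).\end{aligned}$$

Assume that the table is valid and $e_\alpha\ne0$. All terms of $\rho_\alpha$ are nonnegative. If $\rho_\alpha<1/16$, the first three terms force $a$ to round to $v_{j_\alpha}$, and then $\rho_\alpha=|x-\pi(\tau)|^2$. The same equality holds if $|x-\pi(\tau)|^2<1/16$. Consequently, on the whole domain of $F$,
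$$\chi\big(|x-\pi(\tau)|^2\big)=e_0\chi(\rho_0)+e_1\chi(\rho_1).$$

So $F$ has a circuit of constant depth with $\log^{O(1)}M$ gates and public wiring. Each gate is either a public polynomial of degree at most two with coefficients of size $M^{O(1)}$, or a tame univariate function known to one party. Assign the public univariate gates to Alice. All gate values have public bounds $M^{O(1)}$, and all arguments of univariate gates are $O(M)$.

*The penalties.* Introduce one variable for each gate, in a symmetric interval that extends its bound by one. Apply Lemma 3 with $y=(\tau,x)$, with $q$ the gate equations, and with $R$ the output variable. Weights that decrease by a sufficiently large power of $M$ at each level satisfy the norm condition. They are at most $M^{O(1)}$ because the depth is constant. We obtain a function $\Psi$ whose stationary points, at some tolerance $M^{-O(1)}$, give $M^{-4}$-stationary points of $F$.

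Rescale all variables to $[-1,1]$. A univariate gate $\phi$, viewed as a function of its rescaled argument, satisfies $|\phi^{(r)}|\le M(O(Mr^2))^r$. Apply Theorem 2 to $\phi'$ with $r=\log^2M$ and $N=M\log^5M$, and integrate. The resulting polynomial approximates both $\phi$ and $\phi'$ within $M^{O(1)}2^{-r}$.

Substituting these polynomials changes $\nabla\Psi$ by less than any fixed inverse power of $M$. The new function is a public quartic plus one term
$$p_0(u)+z\,p_1(u)\tag{8}$$
for each univariate gate, where $u$ is the gate's argument and $z$ is its variable. The owner of the gate knows $p_0$ and $p_1$. They have degree at most $2N+2$ and are bounded by $M^{O(1)}$ on $[-1,1]$, so their Chebyshev coefficients are also at most $M^{O(1)}$.

*The degree.* Choose an integer $E=O(N^{1/\kappa})$ with $E^\kappa>2N+2$. For $i\ge1$ and $0<j<E^s$, the Chebyshev polynomials satisfy
$$T_{iE^s+j}=2T_{iE^s}T_j-T_{(i-1)E^s+(E^s-j)} .$$
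Induction on $i$, and then on $s$, expresses every $T_j$ with $j<E^\kappa$ as a combination of the products $\prod_{s=0}^{\kappa-1}T_{i_sE^s}$ with $0\le i_s<E$. The absolute values of the coefficients sum to at most $(2E)^\kappa$. Hence (8) is a form of degree $\kappa$, with $\|\cdot\|_1\le M^{O(1)}$, in the $O(E)$ quantities
$$T_{iE^s}(u),\qquad zT_i(u)\qquad(0\le i<E,\ 0\le s<\kappa).$$

Compute each quantity by its own public chain of $O(\log M)$ stages. The first stage holds $(T_0,T_1)=(1,u)$. Following the binary digits of the desired index, each later stage maps $(T_i,T_{i+1})$ to $(T_{2i},T_{2i+1})$ or $(T_{2i+1},T_{2i+2})$, using
$$T_{2i}=2T_i^2-1,\qquad T_{2i+1}=2T_iT_{i+1}-u .$$
A last stage multiplies by $z$ when needed. Represent every value in a chain, including the constant $T_0$, by a new variable in $[-2,2]$. The exact values lie in $[-1,1]$.

Apply Lemma 3 again, now taking all the earlier variables as $y$. Take $R$ to be the public quartic plus the forms just constructed. The Jacobian between consecutive stages has norm at most $10$. Weights that decrease by a factor of $40$ per stage therefore suffice, and they are at most $M^{O(1)}$. All new penalties are public quartics.

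Finally, rescale the new variables to $[-1,1]$, which preserves homogeneity. Collect Alice's forms in $\Phi_A$, Bob's in $\Phi_B$, and the remaining terms in $\Phi_0$. Divide all three by a common public bound $M^{O(1)}$ on their coefficient norms. There are $E\log^{O(1)}M$ variables, and the tolerance remains at least $M^{-O(1)}$. Lemma 5 supplies the decoding rule. ∎

## 6 Communication Lower Bounds

### 6.1 Data Distributions

Given a balanced distribution, we split the processors into two groups that each own at least a third of the entries. If some processor owns at least a third, it forms the first group alone. Otherwise we add processors to the first group until it owns at least a third. Alice simulates one group and Bob the other. The next lemma finds room for each party's coefficients among its own entries.

**Lemma 7.** *Let $L=\lceil4d\log n\rceil$, and suppose $k=o(n)$ and $k'L=o(n)$. For large $n$, the last $n-k-1$ coordinates contain disjoint sets $I_1,\dots,I_{k'}$ of size $dL$ with the following property. For all $i_1,\dots,i_d\in[k']$, each party owns an entry with distinct indices $j_1\in I_{i_1},\dots,j_d\in I_{i_d}$.*

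*Proof.* Choose a uniformly random injection of $[k']\times[d]\times[L]$ into those coordinates. Let $I_i$ be the image of $\{i\}\times[d]\times[L]$. Fix a party and a tuple $(i_1,\dots,i_d)$. In trial $r\in[L]$, examine the images of $(i_1,1,r),\dots,(i_d,d,r)$.

Given the earlier trials, these images form a uniform $d$-subset of $n-o(n)$ coordinates. The party owns the corresponding entry with probability at least $1/3-o(1)\ge1/4$. The probability that all trials fail for some party and tuple is at most $2n^d(3/4)^L<1$. ∎

**Lemma 8.** *For large $n$ and every balanced distribution, there are $M\ge n^d/\log^{O(1)}n$ and $\varepsilon_0\ge n^{-O(1)}$ with the following property. Each instance of the two-party path problem with parameter $M$ determines a symmetric tensor with $\|\mathcal A\|\le1/2$. Each party can compute its own entries without communication. A public rule converts every $\varepsilon_0$-eigenvector of $\mathcal A$ into a solution of the instance.*

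*Proof.* Let $M$ be the largest power of two below $n^d/\log^{C_1}n$. Take the polynomials of Lemma 6, and divide them and the tolerance $\gamma$ by $n$. Their sum then has $\|\cdot\|_1\le1/2$. Lemma 2 provides a public polynomial $g$ in $k=O(m\log n)$ variables and a number $K\le n^{O(1)}$.

Put $k'=k^2$ if $d=3$, and $k'=k$ otherwise. The ratio $d/\kappa$ equals $1/2$ in the first case and $1$ in the second. A sufficiently large constant $C_1$ therefore ensures $k'L=o(n)$. Take the sets of Lemma 7. Let $J$ map the $i$th basis vector of $\mathbb R^{k'}$ to the indicator vector of $I_i$ divided by $\sqrt{dL}$, and define $Q$ as in Lemma 1.

A monomial of $\Phi_A$ is a product of $d$ coordinates of $\xi\otimes\xi$ if $d=3$, and of $\xi$ otherwise. At $z=Q(\xi)$ it therefore equals $(dL)^{d/2}z_{j_1}\cdots z_{j_d}$, for some entry $(j_1,\dots,j_d)$ owned by Alice. Thus $\Phi_A=h_A\circ Q$ for a form $h_A$ supported on Alice's entries. Define $h_B$ in the same way. For large $n$,
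$$\|h_A+h_B\|_1\le2(dL)^{d/2}/n\le c_0 .$$

Apply Lemma 1 to the public polynomial $g+\Phi_0$, with $B=\max(2,K,\|g+\Phi_0\|_1)\le n^{O(1)}$. In the form $f_0+\beta h_A+\beta h_B$, both $f_0$ and $\beta$ are public, so each party knows its own entries. Divide this form by a constant to obtain $\|\mathcal A\|\le1/2$. Lemmas 1, 2 and 6, applied in that order, decode every $\varepsilon_0$-eigenvector for some $\varepsilon_0\ge n^{-O(1)}$. ∎

### 6.2 Main Results

**Theorem 3.** *For every odd $d\ge3$ there is a constant $C$ such that the following holds for all sufficiently large $n$ and every balanced distribution. Suppose a parallel algorithm finds an $n^{-C}$-eigenvector with probability at least $2/3$ for every symmetric tensor of order $d$ and dimension $n$ with $\|\mathcal A\|\le1$. Then it communicates at least*
$$\frac{n^d}{\log^Cn}$$
*bits in the worst case. In particular, some processor sends at least $n^d/(P\log^Cn)$ bits. The bound holds even if the entries are restricted to $C\log n$ bits.*

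*Proof.* Alice and Bob construct the tensor of Lemma 8. They round their entries to $O(\log n)$ bits, which changes the tensor by at most $\varepsilon_0/3$ in norm. Choose $C$ large enough to cover this precision and to ensure $n^{-C}\le\varepsilon_0/3$.

The parties then simulate the algorithm in turns. Each runs its processors until they all wait, and forwards the messages addressed to the other group. Headers increase the cost by at most a factor $O(\log n)$. At the end, the parties exchange the output coordinates, rounded to $O(\log n)$ bits, and normalize the resulting vector.

With probability at least $2/3$, they now share an $\varepsilon_0$-eigenvector of the unrounded tensor, and hence a solution of the path problem. If the algorithm communicates $V$ bits, then Lemma 4 and Theorem 1 give $(V+n)\log n=\Omega(M)$. Increasing $C$ completes the proof. ∎

Theorem 3 counts bits, whereas an exact STTSV call returns real numbers. A small random perturbation of the tensor shows that the extra precision does not help.

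**Theorem 4.** *For every odd $d\ge3$ there is a constant $C$ such that the following holds for all sufficiently large $n$. Consider a measurable randomized algorithm that accesses $\mathcal A$ only through exact values of adaptively chosen linear functionals. Suppose it finds an $n^{-C}$-eigenvector with probability at least $2/3$ whenever $\|\mathcal A\|\le1$. Then it evaluates at least $n^d/\log^Cn$ functionals in the worst case. In particular, an algorithm that uses only STTSV calls makes at least $n^{d-1}/\log^Cn$ calls.*

*Proof.* Identify tensors with their vectors of $N=\binom{n+d-1}d$ distinct entries. Suppose $q$ functionals suffice. By Gram–Schmidt orthogonalization, we may assume that the queried vectors $\phi_1,\phi_2,\dots$ are orthonormal and that $q\le N$.

Fix any balanced distribution, and let $\mathcal A=\mathcal A_A+\mathcal A_B$ be the tensor of Lemma 8, split by ownership. Let $\mathcal E$ have independent standard Gaussian entries. Choose $\sigma\ge n^{-O(1)}$ so that $\|\sigma\mathcal E\|\le\varepsilon_0/2$ with probability at least $0.99$. For large $C$, running the algorithm on $\mathcal A+\sigma\mathcal E$ gives an $\varepsilon_0$-eigenvector of $\mathcal A$ with probability at least $2/3-0.01$. By orthonormality, the $i$th answer, conditioned on the earlier ones, is Gaussian with mean $\langle\phi_i,\mathcal A\rangle$ and variance $\sigma^2$.

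To simulate this answer, the parties exchange $\langle\phi_i,\mathcal A_A\rangle$ and $\langle\phi_i,\mathcal A_B\rangle$, each rounded to within $\sigma/(100N)$. This takes $O(\log n)$ bits. They add the two numbers and a public Gaussian of variance $\sigma^2$. Given the same history, the true and simulated answers are within total variation distance $1/(100N)$.

The whole simulation thus solves the path problem with probability at least $2/3-0.02>3/5$. Hence $q\log n=\Omega(M)$. The last statement follows because one STTSV call evaluates $n$ linear functionals. ∎

These theorems also apply to rank-one symmetric CP approximation. The gradient of $\frac1{2d}\|\mathcal A-x^{\circ d}\|_F^2$ is $|x|^{2d-2}x-\mathcal Ax^{d-1}$. If $x\ne0$ and this gradient has length at most $\varepsilon|x|^{d-1}$, then $x/|x|$ is an $\varepsilon$-eigenvector. Finding the direction of such a point with $\varepsilon=n^{-C}$ is therefore subject to both lower bounds.

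## 7 Algorithms

Elementary algorithms match both lower bounds up to polylogarithmic factors.

For Theorem 3, each processor rounds its entries to $O(\log n)$ bits, so that the tensor changes by at most $n^{-C}$ in norm. It sends these entries to processor 1, which maximizes the rounded form on the unit sphere. The maximizer is an eigenvector of the rounded tensor, and hence an $n^{-C}$-eigenvector of $\mathcal A$. The total communication is $O(n^d\log n)$ bits. The local computation is free in our model, and we do not claim that it is efficient.

For Theorem 4, choose $\binom{n+d-2}{d-1}$ vectors whose $(d-1)$st tensor powers span the symmetric tensors of order $d-1$. Their STTSV products determine $\mathcal A$, so $O(n^{d-1})$ calls suffice.

Polynomially small residuals are necessary for the bound on STTSV calls. When $\|\mathcal A\|\le1$, polarization bounds the form and its first two derivatives by constants on the sphere. The standard analysis of gradient ascent then gives an $\varepsilon$-eigenvector after $O(\varepsilon^{-2})$ calls.

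## 8 Conclusion

For fixed odd order and sufficiently small inverse-polynomial residual, finding any eigenvector of a symmetric tensor costs $n^d$ bits of total communication under a balanced distribution, or $n^{d-1}$ STTSV calls, up to polylogarithmic factors. Thus the low communication cost of one STTSV product cannot extend to a complete eigensolver with a worst-case guarantee at this accuracy. A substantially cheaper solver must use additional structure in the tensor or accept a larger residual.

Three questions remain. First, our exponent $C$ is large, and the largest residual at which the bounds hold is unknown. Second, the proof does not cover even orders. An even form has at least $n$ antipodal pairs of critical points on the sphere, so the two-pole construction of Lemma 1 is unavailable. Third, the bounds are nearly tight for total volume, but the cost along the critical path may be much larger than $n^d/P$.
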